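# COUNTING REAL SYMMETRIC TOEPLITZ MATRICES WITH A PRESCRIBED SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landau proved that any $n$ real numbers are the eigenvalues of some real symmetric Toeplitz matrix. It is shown here that, outside a closed set of spectra of measure zero, there are at least $2^{\lfloor n/2\rfloor}$ such matrices. The same bound holds for every real spectrum if solutions are counted with multiplicity. Over generic spectra, the least number of solutions whose ordered eigenvectors are even, odd, even, and so on, is exactly $2^{\lfloor (n-1)/2\rfloor}$. These solutions are identified with the stationary points of an explicit function on a group of symplectic type. The counts remain valid for pencils with a positive definite Toeplitz matrix in place of the identity. It is also proved that every stable stationary point of the Toeplitz least squares flow of Chu and Driessel is persymmetric. Finally, the least number of $(m+1)\times m$ centrosymmetric Toeplitz matrices with generic prescribed singular values is shown to be $2^m$.

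**Key words.** Toeplitz matrix, inverse eigenvalue problem, number of real solutions, Morse inequalities, projected gradient, singular values

**AMS(MOS) subject classifications.** 15A29, 15B05, 65F18, 58E05

## 1. Introduction.

Write $S(n)$ for the real symmetric matrices of order $n\ge2$, and $\mathcal T_n$ for the subspace of Toeplitz matrices $(t_{|i-j|})$. For $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\}$, let $M(\Lambda)$ be the set of matrices in $S(n)$ with the eigenvalues $\lambda_1,\dots,\lambda_n$. We call the points of $\mathcal T_n\cap M(\Lambda)$ *solutions*. Chu and Driessel [2] proposed to find them by following the steepest descent flow of

$$F(X):=\tfrac12\|X-P(X)\|^2,\qquad X\in M(\Lambda), \tag{1}$$

where $P$ is the orthogonal projection onto $\mathcal T_n$ in the Frobenius inner product. Their experiments suggested that there are usually several solutions, and that the flow, even when it misses $\mathcal T_n$, ends at a persymmetric matrix. They also suggested that a classification of stationary points might decide whether solutions always exist. Their discussion leads to three problems.

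PROBLEM A. Determine how many solutions a spectrum must have.

PROBLEM B. Describe the stable stationary points of (1).

PROBLEM C. Answer Problem A for prescribed singular values.

Delsarte and Genin [3] recognized the importance of alternation between even and odd eigenvectors. Friedland [6] studied the problem by algebraic geometry and showed that the real spectral map has even degree. Existence was settled by Landau [11], who applied the topological degree to a special class of matrices with alternating eigenvectors. Numerical methods are treated in [16], and convergence of an isospectral flow for $n=3$ in [4]. As far as we know, the best lower bound available for all generic spectra has been two: a solution $(t_k)$ and its companion $((-1)^kt_k)$.

We show that the number of solutions is exponentially large. A generic spectrum, in the sense of § 2, has at least $2^{\lfloor n/2\rfloor}$ solutions. At least $2^{\lfloor(n-1)/2\rfloor}$ of them are alternating, and this second bound is attained for every $n$. We do not determine the least total number exactly; it lies between $2^{\lfloor n/2\rfloor}$ and $2^{n-1}$.

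The proof does classify stationary points, but those of a different function. Let $B$ be the lower triangular matrix with ones on the diagonal and twos below it. For $X=Q\Lambda Q^T$ with $\lambda_1>\dots>\lambda_n$, let $\Delta_k$ be the $k$th leading principal minor of $Q^TBQ$, and put

$$E(X):=-\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\log\Delta_k . \tag{2}$$

The stationary points of $E$ turn out to be exactly the alternating solutions. A minimizer therefore gives the existence statement of Landau. The other solutions are forced by the domain of $E$, which has the homotopy type of a unitary group.

Several of our tools come from elsewhere. Minimizing norms along a group orbit is the method of Kempf and Ness [10]; see [1] for versions with prescribed spectra. Stationary points of weighted logarithms of Gram–Schmidt pivots are studied in [5]. The group we use appears in the representation models of Gelfand and Zelevinsky [7] and, for even $n$, is an odd symplectic group as in Proctor [15]. Passing from a displacement equation to a Cauchy matrix is a standard device [9]. Our contribution is the link between this group and $\mathcal T_n$, and the counts that follow.

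Notation and the facts needed from Morse theory are collected in § 2. The function (2) is analyzed in § 3. Problems A and B are treated in § 4, and Problem C in § 5.

## 2. Preliminaries.

One of our inductions leads to pencils, so we admit them from the start. Fix a positive definite matrix $G=(g_{|i-j|})\in\mathcal T_n$. Eigenvalues and eigenvectors of $X\in S(n)$ will refer to the equation $Xq=\lambda Gq$. The ordinary problem is the case $G=I$. Unless stated otherwise, we assume

$$\lambda_1>\lambda_2>\dots>\lambda_n, \tag{3}$$

and we put $m:=\lfloor(n-1)/2\rfloor$. The isospectral surface is now

$$M(\Lambda)=\{X=Q^{-T}\Lambda Q^{-1}\mid Q^TGQ=I\}. \tag{4}$$

The columns $q_j$ of $Q$ are eigenvectors of $X$, and $G^{-1}X=Q\Lambda Q^{-1}$. The matrix $X$ determines, and is determined by, the flag of subspaces $\mathcal F_k=\operatorname{span}\{q_1,\dots,q_k\}$. For nonsingular $h$, let $X(h)$ be the point whose flag is spanned by the successive columns of $h$. It is obtained from the Gram–Schmidt factorization

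$$h=QR,\qquad Q^TGQ=I,\qquad R=(r_{ij})\text{ upper triangular},\quad r_{jj}>0. \tag{5}$$

The derivative of the eigenvalue map at $X$ is $Y\mapsto(q_j^TYq_j)_{j=1}^n$, and its kernel is the tangent space of $M(\Lambda)$. A solution is *transversal* if this derivative is nonsingular on $\mathcal T_n$. A spectrum is *generic* if it satisfies (3) and all its solutions are transversal. By Sard's theorem, the other spectra form a set of measure zero. Solutions stay bounded when the spectrum does. Hence, by the inverse function theorem, the generic spectra form an open set on which the number of solutions is finite and locally constant.

Let $J$ be the matrix that reverses the order of the coordinates. A vector $q$ is *even* if $Jq=q$ and *odd* if $Jq=-q$. A symmetric matrix is *persymmetric* if it commutes with $J$, as all members of $\mathcal T_n$ do. Thus a solution has $Jq_j=\pi_jq_j$ with $\pi_j=\pm1$. We call $(\pi_1,\dots,\pi_n)$ its *pattern*, and call the solution *alternating* if $\pi_j=(-1)^{j-1}$ for all $j$.

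Let $I_0$ and $I_1$ consist of the first and the last $n-1$ columns of the identity matrix. Put

$$U:=I_0-I_1,\qquad V:=I_0+I_1,\qquad \delta(X):=I_0^TXI_0-I_1^TXI_1 .$$

Both $U$ and $V$ have rank $n-1$, and the range of $U$ is $e^\perp$, where $e=(1,\dots,1)^T$. For $X\in S(n)$,

$$V^TXU+U^TXV=2\delta(X),\qquad\text{and}\qquad \delta(X)=0\iff X\in\mathcal T_n. \tag{6}$$

We use the Morse inequalities in the following form [13, §§ 3 and 5]. Suppose a smooth function on a manifold has compact sublevel sets and finitely many stationary points, all nondegenerate. Then the number of stationary points of index $d$ is at least the $d$th Betti number of the manifold modulo 2. For the unitary and orthogonal groups, these Betti numbers are the coefficients of

$$\prod_{i=1}^m(1+z^{2i-1})\quad\text{for }\mathrm U(m),\qquad \prod_{i=1}^m(1+z^{i-1})\quad\text{for }\mathrm O(m); \tag{7}$$

see [8, §§ 3.D and 4.D]. In both cases their sum is $2^m$.

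## 3. Central framework.

Define a skew-symmetric Toeplitz matrix $\Gamma=(\gamma_{i-j})$ by $\gamma_0=0$ and

$$\gamma_k=-\gamma_{-k}:=\sum_{i=1}^k(g_{i-1}+g_i),\qquad k\ge1 .$$

Subtracting adjacent columns gives

$$\Gamma U=GV. \tag{8}$$

Put $B:=\Gamma+ee^T$. For $G=I$ this is the matrix of § 1.

The matrix $B$ is nonsingular. Indeed, $Bx=0$ implies $(e^Tx)^2=x^TBx=0$, so $x=Uy$, and then (8) gives $GVy=0$ and $y=0$. The leading $k\times k$ block $B_k$ is built in the same way from the leading block of $G$, so it is nonsingular too.

For $X$ as in (4), let $\Delta_k(X)$ be the $k$th leading principal minor of $Q^TBQ$. It does not depend on the signs of the columns of $Q$. It is nonnegative, because the symmetric part of $Q^TBQ$ is positive semidefinite. Let

$$\Omega:=\{X\in M(\Lambda)\mid \Delta_k(X)>0\text{ for all }k\}.$$

Thus $X\in\Omega$ means that the bilinear form $B$ is nondegenerate on every $\mathcal F_k$. The function $E$ in (2) is analytic on $\Omega$. Its sublevel sets are compact, since $M(\Lambda)$ is compact, each $\Delta_k$ is bounded above, and each $\lambda_k-\lambda_{k+1}$ is positive.

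We parametrize $\Omega$ by the group

$$H:=\{h\in \mathrm{GL}(n,\mathbb R)\mid h^T\Gamma h=\Gamma,\ h^Te=e\}.$$

LEMMA 3.1. *The map $h\mapsto X(h)$ is a diffeomorphism of $H$ onto $\Omega$.*

*Proof.* If $h=QR\in H$, then $R^T(Q^TBQ)R=B$. Therefore

$$\Delta_k(X(h))\,(r_{11}\cdots r_{kk})^2=\det B_k\ne0, \tag{9}$$

and $X(h)\in\Omega$.

Conversely, let $X\in\Omega$. The columns of a matrix $h\in H$ with $X(h)=X$ must satisfy

$$h_k\in\mathcal F_k,\qquad e^Th_k=1,\qquad h_i^T\Gamma h_k=\gamma_{i-k}\quad(i<k). \tag{10}$$

Suppose $h_1,\dots,h_{k-1}$ have been found and form a basis of $\mathcal F_{k-1}$. Then (10) is a system of $k$ linear equations on the $k$-dimensional space $\mathcal F_k$.

If $x$ solves the homogeneous system, then $y^TBx=0$ for every $y$ in $\mathcal F_{k-1}+\mathbb Rx$. This space contains $x$ and equals $\mathcal F_{k-1}$ or $\mathcal F_k$. Since $B$ is nondegenerate on it, $x=0$. So (10) has exactly one solution $h_k$. The matrix $(h_i^TBh_j)_{i,j\le k}$ equals $B_k$, so $h_1,\dots,h_k$ are independent and the induction continues. The resulting $h$ lies in $H$, is unique, and depends smoothly on $X$ by Cramer's rule. ∎

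LEMMA 3.2. *The group $H$ has the homotopy type of $\mathrm U(m)$.*

*Proof.* Since $B$ is nonsingular, $\ker\Gamma\cap e^\perp=0$. Thus $\ker\Gamma$ has dimension at most one.

If $n$ is odd, $\ker\Gamma$ is spanned by a vector $\kappa$ with $e^T\kappa=1$. The elements of $H$ fix $\kappa$ and act on $e^\perp$ as arbitrary isometries of the nondegenerate skew form $\Gamma$. Hence $H\cong \mathrm{Sp}(2m,\mathbb R)$.

If $n$ is even, $\Gamma$ is nonsingular, and $H$ is the stabilizer of the nonzero vector $\Gamma^{-1}e$ in the symplectic group of $\Gamma$. Such a stabilizer is the semidirect product of $\mathrm{Sp}(n-2,\mathbb R)$ and a Heisenberg group. It is therefore diffeomorphic to $\mathrm{Sp}(2m,\mathbb R)\times\mathbb R^{n-1}$.

Finally, the polar decomposition gives a deformation retraction of $\mathrm{Sp}(2m,\mathbb R)$ onto $\mathrm U(m)$. ∎

Next we decide which solutions lie in $\Omega$.

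LEMMA 3.3. *A solution $T$ belongs to $\Omega$ if and only if it is alternating.*

*Proof.* Put $A=G^{-1}T$. The matrix $\Gamma A-A^T\Gamma$ is symmetric, and (8) and (6) give

$$U^T(\Gamma A-A^T\Gamma)U=-V^TTU-U^TTV=0.$$

A symmetric form vanishing on $e^\perp$ can be written as $ew^T+we^T$. Take such a $w$, and put $a_i=e^Tq_i$ and $b_j=w^Tq_j$.

Since $J\Gamma J=-\Gamma$, we have $q_i^T\Gamma q_j=0$ when $q_i$ and $q_j$ have the same parity. Also $a_j=0$ when $q_j$ is odd. For even $q_i$ and odd $q_j$ it follows that

$$\Theta_{ij}:=q_i^T\Gamma q_j=\frac{a_ib_j}{\lambda_j-\lambda_i}. \tag{11}$$

Suppose $q_1,\dots,q_k$ include $p$ even and $s$ odd vectors. With the even ones listed first, the matrix of $B$ on $\mathcal F_k$ is

$$\begin{pmatrix}aa^T&\Theta\\-\Theta^T&0\end{pmatrix},\qquad a\in\mathbb R^p,\quad\Theta\in\mathbb R^{p\times s}. \tag{12}$$

For $k=n$ this matrix has no zero row or column. Hence $a_i\ne0$ for every even $q_i$, and $b_j\neq0$ for every odd $q_j$.

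The last $s$ columns of (12) have rank at most $p$, and the first $p$ have rank at most $s+1$. So nonsingularity requires $s\le p\le s+1$. This condition holds for all $k$ exactly when $T$ is alternating.

Conversely, let $s\le p\le s+1$, and let $(x,y)$ be a null vector of (12). The quadratic form gives $a^Tx=0$, and then $\Theta y=0$ and $\Theta^Tx=0$. By (11), the rational function $\sum_j b_jy_j/(\lambda_j-z)$ has $p\ge s$ zeros, while its numerator has degree at most $s-1$. Thus $y=0$. Similarly, $\sum_i a_ix_i/(z-\lambda_i)$ has $s\ge p-1$ zeros, while its numerator has degree at most $p-2$ because $a^Tx=0$. Thus $x=0$. ∎

We now differentiate $E$. The Lie algebra of $H$ consists of the matrices $N$ for which $e^TN=0$ and $\Gamma N$ is symmetric. The first condition says that $N=UY$ for some $Y$. By (8), the second then says that $GVY$ is symmetric, that is, $Y=CV^TG$ with $C$ symmetric. So the Lie algebra is

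$$\{N=UCV^TG\mid C\in S(n-1)\}. \tag{13}$$

Let $\xi_C$ be the vector field on $\Omega$ whose trajectories are $X(\exp(tN)h)$, $h\in H$. By Lemma 3.1, these fields fill out the tangent space at every point.

By (9), the product $r_{11}\cdots r_{nn}$ is constant on $H$, and

$$E(X(h))=2\sum_{j=1}^n\lambda_j\log r_{jj}+\text{constant}.$$

Differentiating (5) along $\dot h=Nh$ gives $Q^{-1}NQ=Q^{-1}\dot Q+\dot RR^{-1}$. The matrix $Q^{-1}\dot Q=Q^TG\dot Q$ is skew-symmetric, so $\dot r_{jj}/r_{jj}=(Q^{-1}NQ)_{jj}$. With (13) and (6) we obtain

$$\xi_CE=2\operatorname{trace}(G^{-1}XN)=2\operatorname{trace}(V^TXUC)=2\langle C,\delta(X)\rangle. \tag{14}$$

Thus $X\in\Omega$ is stationary exactly when it is Toeplitz. At such a point, differentiating (14) along a tangent vector $Y$ gives the Hessian

$$E''(\xi_C,Y)=2\langle C,\delta(Y)\rangle . \tag{15}$$

Its null space consists of the tangent vectors that are Toeplitz. Together with the three lemmas, this establishes the following classification.

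THEOREM 3.4. *Under assumption (3), the manifold $\Omega$ has the homotopy type of $\mathrm U(m)$, and $E$ has compact sublevel sets in $\Omega$. The stationary points of $E$ are exactly the alternating solutions. Such a point is nondegenerate if and only if it is transversal.*

*Remark.* The function $E$ attains its minimum, so a solution exists under (3). Repeated eigenvalues are reached by a limit. For $G=I$ this recovers the existence statement of [11].

*Remark.* For $G=I$ the projected gradient is explicit. Let $Q^TBQ=Y_1Y_2$ be the $LU$ factorization, and put $W=Y_1\Lambda Y_1^{-1}-Y_2^{-1}\Lambda Y_2$. Differentiating the pivots along $\dot Q=QK$, with $K$ skew-symmetric, gives $\dot E=\operatorname{trace}(KW)$. The steepest descent flow is therefore $\dot Q=\frac12Q(W-W^T)$. A trajectory of an analytic gradient flow that stays in a compact set converges [12]. So from every point of $\Omega$ this flow converges to a solution.

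## 4. Applications.

PROBLEM A. For a generic spectrum, Theorem 3.4 allows us to apply the Morse inequalities to $E$. By (7) there are at least $2^m$ alternating solutions. For odd $n$ we have $m=\lfloor n/2\rfloor$.

For even $n$, apply the same result to the generic spectrum $-\lambda_n>\dots>-\lambda_1$ and change the sign of each solution. This gives $2^m$ further solutions, with the pattern $\pi_j=(-1)^j$. Here $m+1=n/2$.

Now take an arbitrary real spectrum. A solution satisfies the $n$ polynomial equations expressed by

$$\det(zG-T)=\det G\,\prod_j(z-\lambda_j).$$

Its *multiplicity* is its multiplicity as a zero of this system in $\mathbb C^n$, taken to be infinite if the zero is not isolated. Approximate the spectrum by generic ones. Their real solutions are bounded and accumulate only at real solutions of the given problem, and at most $\mu$ of them can approach a zero of multiplicity $\mu$. We have proved our main result.

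THEOREM 4.1. *Let $G\in\mathcal T_n$ be positive definite, and let $m=\lfloor(n-1)/2\rfloor$.*

(1) *Every generic spectrum has at least $2^{\lfloor n/2\rfloor}$ distinct solutions.*

(2) *At least $2^m$ of these are alternating. More precisely, the number of alternating solutions at which $E$ has index $d$ is at least the coefficient of $z^d$ in $\prod_{i=1}^m(1+z^{2i-1})$.*

(3) *Every real spectrum, with repetitions allowed, has at least $2^{\lfloor n/2\rfloor}$ real solutions counted with multiplicity.*

*Remark.* The cohomology of $\mathrm U(m)$ has a nonzero product of $m$ classes of positive degree. The Lusternik–Schnirelmann theorem [14] therefore gives at least $m+1$ distinct alternating solutions under (3) alone.

To show that part (2) is best possible, we find all solutions when the eigenvalues are widely separated.

A Toeplitz matrix $\pm vv^T$ has $v_i^2$ and $v_iv_{i+1}$ independent of $i$. Hence exactly two matrices in $\mathcal T_n$ have the eigenvalues $1,0,\dots,0$, namely,

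$$L_\eta:=\frac{v_\eta v_\eta^T}{v_\eta^TG^{-1}v_\eta},\qquad v_\eta:=(1,\eta,\dots,\eta^{n-1})^T,\qquad\eta=\pm1.$$

The kernel of $L_\eta$ is the range of $K_\eta:=I_0-\eta I_1$. For $T\in\mathcal T_n$, the matrix $\rho_\eta(T):=K_\eta^TTK_\eta$ is Toeplitz, with entries $2t_k-\eta(t_{|k-1|}+t_{k+1})$. It follows that $\rho_\eta$ maps $\mathcal T_n$ onto $\mathcal T_{n-1}$ with kernel $\mathbb RL_\eta$. Also

$$Jv_\eta=\eta^{n-1}v_\eta,\qquad JK_\eta=-\eta K_\eta J. \tag{16}$$

We claim the following. For any finite set of positive definite matrices $G\in\mathcal T_n$, there is a spectrum that is generic for each of them and has exactly $2^{n-1}$ solutions. These solutions can be labeled by $(\eta_1,\dots,\eta_{n-1})\in\{\pm1\}^{n-1}$ so that, with $\eta_n:=1$, their patterns are

$$\pi_j=(-1)^{j-1}\eta_1\cdots\eta_{j-1}\,\eta_j^{\,n-j}. \tag{17}$$

The claim is trivial for $n=1$. For $n\geq 2$, let $\lambda'$ be a spectrum of length $n-1$ that works for all the matrices $\rho_{\pm1}(G)$. Adjoin the eigenvalue $1/\epsilon$, where $\epsilon\ne0$ is small.

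If $T$ is a solution, then $\epsilon T$ has the eigenvalues $(1,\epsilon\lambda')$. By compactness it is close to one of the two matrices $L_\eta$. Fix a complement $\mathcal C$ of $\mathbb RL_\eta$ in $\mathcal T_n$ and write

$$\epsilon T=\alpha L_\eta+Y,\qquad Y\in\mathcal C.$$

For $(\alpha,Y)$ near $(1,0)$, the eigenvalue near 1 is an analytic function of the form $\alpha+O(\|Y\|)$. Apply the spectral projector of the remaining eigenvalues to $K_\eta$. This gives an analytic basis $K_\eta+O(\|Y\|)$ of their invariant subspace. Since $L_\eta K_\eta=0$, these eigenvalues are those of the pencil

$$\big(\rho_\eta(Y)+O(\|Y\|^2),\ \ \rho_\eta(G)+O(\|Y\|)\big).$$

They must equal $\epsilon\lambda'$, and $\rho_\eta$ is injective on $\mathcal C$. Hence $Y=\epsilon Y'$ with $Y'$ bounded as $\epsilon\to0$. The conditions on $(\alpha,Y')$ become

$$\alpha+O(\epsilon)=1,\qquad \big(\rho_\eta(Y')+O(\epsilon),\ \rho_\eta(G)+O(\epsilon)\big)\text{ has the spectrum }\lambda', \tag{18}$$

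where the error terms are analytic in $(\alpha,Y',\epsilon)$.

At $\epsilon=0$, the system (18) is the problem of order $n-1$. It has $2^{n-2}$ solutions, each with a nonsingular Jacobian. By the implicit function theorem and the bound on $Y'$, the same is true for small $\epsilon$. The two values of $\eta$ give $2^{n-1}$ transversal solutions in all.

As $\epsilon\to0$, their eigenvectors tend to multiples of $G^{-1}v_\eta$ and of the vectors $K_\eta y_j$, where the $y_j$ are the eigenvectors in the smaller problem. For $\epsilon>0$ the new eigenvalue is the largest, and (16) yields (17) with $\eta_1=\eta$. The claim follows.

By (17), a solution is alternating exactly when $\eta_1\cdots\eta_j=1$ for every $j$ with $n-j$ odd. The other $m$ partial products, those with $1\le j\le n-1$ and $n-j$ even, are arbitrary. Numbers of solutions and their patterns persist near a generic spectrum, so we have the following result.

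THEOREM 4.2. *For every $n$ and every positive definite $G\in\mathcal T_n$, there is a nonempty open set of generic spectra having exactly $2^{n-1}$ solutions, of which exactly $2^m$ are alternating. On this set all the inequalities in Theorem 4.1(2) are equalities.*

*Remark.* From (17),

$$\pi_{j+1}/\pi_j=-(\eta_j\eta_{j+1})^{n-j-1}. \tag{19}$$

These spectra thus force $\pi_{j+1}=-\pi_j$ whenever $n-j$ is odd. If the last step of the induction is taken with $\epsilon<0$, the new eigenvalue is the smallest. Then $\pi_{j+1}=-\pi_j$ is forced whenever $n-j$ is even. So no pattern with two equal neighbors is attainable for all spectra, in agreement with the role given to alternation in [3].

*Remark.* Other spectra have far more solutions. Let $G=I$ and $n=2p$. Define an even and an odd vector by

$$c_i(\theta):=\cos\big((i-\tfrac{n+1}2)\theta\big),\qquad s_i(\theta):=\sin\big((i-\tfrac{n+1}2)\theta\big). \tag{20}$$

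The matrix $cc^T+ss^T=(\cos((i-j)\theta))$ is Toeplitz. At the angles $\theta_a=(2a-1)\pi/n$, $1\le a\le p$, the vectors (20) form an orthogonal basis. Any $p$ distinct numbers can thus be assigned as double eigenvalues in $p!$ ways.

Suppose $Y=(y_{|i-j|})$ satisfies $c^TYc=s^TYs=0$ at all these angles. Adding and subtracting, we find that

$$\sum_{|k|<n}(n-|k|)y_{|k|}z^k=\sum_{k=1}^{n-1}y_k(z^k-z^{-k})=0\quad\text{whenever }z^n=-1.$$

Hence $y_0=0$, $(n-k)y_k=ky_{n-k}$, and $y_k=-y_{n-k}$, so $Y=0$. The even and odd eigenvalues are therefore local coordinates on $\mathcal T_n$ at each of the $p!$ matrices. Every nearby spectrum satisfying (3) has at least $2^pp!$ solutions, of which at least $p!$ are alternating.

PROBLEM B. Here $G=I$, and we return to the function $F$ in (1). Put $A=P(X)$. By [2, Lemma 3.1 and (29)], a stationary point satisfies $[A,X]=0$, and the second derivative there in the direction $[X,K]$, with $K$ skew-symmetric, is

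$$\langle[A,K],[X,K]\rangle-\|P([X,K])\|^2. \tag{21}$$

This expression is nonnegative at a local minimizer, and at any stable stationary point of the descent flow.

THEOREM 4.3. *Let $G=I$.*

(1) *For any real spectrum, with repetitions allowed, a stationary point of $F$ at which (21) is nonnegative for all $K$ is persymmetric.*

(2) *For every $n\ge3$ there is a nonempty open set of spectra for which $F$ has a local minimizer that is not Toeplitz. For these spectra, the descent flow stays away from $\mathcal T_n$ for a nonempty open set of initial values.*

*Proof.* (1) Let $\mathcal E$ be an eigenspace of $A$. It is invariant under both $X$ and $J$. It suffices to show that $X$ preserves the even part of $\mathcal E$. We may assume that the even and odd parts are both nonzero.

A skew-symmetric $K$ supported on $\mathcal E$ commutes with $A$, so (21) forces $P([X,K])=0$. Hence $\langle[X,T],K\rangle=0$ for all such $K$ and all $T\in\mathcal T_n$. This means that $X|_{\mathcal E}$ commutes with the compression to $\mathcal E$ of every matrix in $\mathcal T_n$. In particular it commutes with $\hat c\hat c^T+\hat s\hat s^T$, where $\hat c(\theta)$ and $\hat s(\theta)$ are the projections onto $\mathcal E$ of the vectors (20).

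As $\theta$ varies, $\hat c$ and $\hat s$ span the even and odd parts of $\mathcal E$, respectively. The first is an even analytic function of $\theta$, and the second is an odd one. So $\|\hat c\|^2$ and $\|\hat s\|^2$ vanish at $\theta=0$ to orders congruent to 0 and 2 modulo 4. Outside a discrete set of angles these two numbers are therefore distinct and nonzero. For such $\theta$, the vector $\hat c$ belongs to a simple eigenvalue of $\hat c\hat c^T+\hat s\hat s^T$, and so is an eigenvector of $X$. These vectors span the even part of $\mathcal E$, as required.

(2) By (19), some pattern $\pi$ with $\pi_{n-2}=\pi_{n-1}$ is attained. By the remark containing (19), it is not attained for every spectrum. The spectra attaining it form a closed subset of the connected region (3). This subset has a boundary point $\lambda^*$ in that region.

Identify all the surfaces $M(\Lambda)$ with the manifold of flags. The persymmetric points fall into finitely many disjoint compact sets, one for each pattern. Let $\mathcal N$ be a compact neighborhood of the set for $\pi$ that meets none of the others.

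For $\lambda^*$, the function $F$ vanishes at an interior point of $\mathcal N$ and is positive on the boundary. For all nearby spectra, then,

$$\min_{\mathcal N}F<\min_{\partial\mathcal N}F,$$

and $\mathcal N$ contains a local minimizer. A nonempty open set of these spectra does not attain $\pi$, and for them $\mathcal N$ contains no Toeplitz matrix. A trajectory starting in $\mathcal N$ with $F<\min_{\partial\mathcal N}F$ cannot leave $\mathcal N$. ∎

## 5. Extensions.

Singular values can be treated by restricting $E$ to the fixed points of an involution.

PROBLEM C. For $m\geq1$, let $\Psi_m$ be the space of real $(m+1)\times m$ Toeplitz matrices that are centrosymmetric, that is, unchanged when the rows and the columns are both reversed. Their entries are $a_{ij}=t_{|2i-2j-1|}$. There are $m$ parameters $t_1,t_3,\dots,t_{2m-1}$, one for each singular value. Call $\sigma_1>\dots>\sigma_m>0$ *generic* if it is a regular value of the singular value map on $\Psi_m$. As before, this excludes a closed set of measure zero.

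Put $n=2m+1$, $G=I$, and

$$D:=\operatorname{diag}\{1,-1,\dots,1\},\qquad\Lambda:=\operatorname{diag}\{\sigma_1,\dots,\sigma_m,0,-\sigma_m,\dots,-\sigma_1\}.$$

The involution $\iota(X):=-DXD$ acts on $M(\Lambda)$. When the odd-numbered coordinates are listed first, its fixed points take the form $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, where $A$ has the singular values $\sigma_j$. A fixed point is Toeplitz exactly when $A\in\Psi_m$.

Let $Z$ be the lower shift matrix. Then $B=(I+Z)(I-Z)^{-1}$, so $DBD=B^{-1}$ and $\det B=1$. The ordered eigenvectors of $\iota(X)$ are $Dq_n,\dots,Dq_1$. Thus $\Delta_k(\iota(X))$ is the trailing principal minor of order $k$ of $(Q^TBQ)^{-1}$. By Jacobi's identity it equals $\Delta_{n-k}(X)$. So $\iota$ preserves both $\Omega$ and $E$.

Let $\Omega^\iota$ be the manifold of fixed points in $\Omega$. At such a point the differential of $E$ vanishes on the $-1$ eigenspace of $\iota$ in the tangent space. Hence a stationary point of $E|_{\Omega^\iota}$ is stationary for $E$, and gives a matrix in $\Psi_m$.

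The two eigenspaces of $\iota$ are also orthogonal for the Hessian. A null vector of the restricted Hessian is therefore a null vector of (15), and so is a Toeplitz tangent vector fixed by $\iota$. For generic singular values it must be zero.

It remains to identify $\Omega^\iota$. It is not empty: by Lemma 3.3 it contains the flag of $Z+Z^T$, whose eigenvectors $(\sin(ij\pi/(n+1)))_{i=1}^n$ alternate in parity. On flags, $\iota$ sends $(\mathcal F_k)$ to $(D\mathcal F_{n-k}^\perp)$. Hence

$$\iota(h\mathcal F)=\vartheta(h)\,\iota(\mathcal F),\qquad \vartheta(h):=Dh^{-T}D .$$

For $h\in H$ we have $\vartheta(h)^TB\vartheta(h)=D(h^TBh)^{-1}D=B$. So $\vartheta(h)$ preserves $\Gamma$, and $\vartheta(h)^Te=\pm e$. Since $H$ is connected, $\vartheta(h)\in H$. By Lemma 3.1, $H$ acts simply transitively on $\Omega$. It follows that $\Omega^\iota$ is diffeomorphic to

$$\{h\in H\mid\vartheta(h)=h\}=\{h\in H\mid h^TDh=D\}. \tag{22}$$

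The vector $\kappa$ of Lemma 3.2 is $De$, and it is orthogonal to $e^\perp$ for the form $D$. In the basis of $e^\perp$ given by $U$, the forms $\Gamma$ and $D$ have the matrices $U^TV$ and $U^TVD'$, where $D'$ is the leading block of $D$ of order $2m$. So (22) is the group of isometries of $U^TV$ that commute with $D'$.

The form $U^TV$ is nondegenerate and pairs only adjacent coordinates. Such an isometry therefore acts arbitrarily on the odd-numbered coordinates, and this determines its action on the even-numbered ones. Thus $\Omega^\iota\cong \mathrm{GL}(m,\mathbb R)$, which has the homotopy type of $\mathrm O(m)$. By the Morse inequalities and (7), there are at least $2^m$ stationary points.

To see that this number is attained, we repeat the induction leading to (18). Restrict $T$ to the matrices with $t_k=0$ for even $k$. Allow finite sets of positive definite $G$ with $g_k=0$ for odd $k$. All spectra are then symmetric about zero, so only the $m$ positive eigenvalues need be matched. The induction requires two facts.

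First, the matrices of rank one in $\Psi_m$ have all entries equal. If $t_1\ne0$, the first two rows have the same nonzero first entry and must coincide, so all $t_{2j-1}$ are equal. If $t_1=0$ and $t_{2j-1}\ne0$, the minor in rows $1,j+1$ and columns $1,j$ is nonzero. Consequently exactly two admissible matrices $\pm L$ have the eigenvalues $1,0,\dots,0,-1$, and $L$ is a multiple of $v_1v_1^T-v_{-1}v_{-1}^T$.

Second, the kernel of $L$ is the range of the matrix $K$ whose $i$th column is the $i$th unit vector minus the $(i+2)$nd. The matrix $K^TTK$ is Toeplitz, with entries $2t_k-t_{|k-2|}-t_{k+2}$. So $T\mapsto K^TTK$ maps the admissible matrices of order $n$ onto those of order $n-2$, with kernel $\mathbb RL$. It also preserves the condition on $G$.

With $\pm L$ and $K$ in place of $L_\eta$ and $K_\eta$, the argument for (18) shows that adjoining a sufficiently large singular value doubles the number of solutions and keeps them nondegenerate. For $m=0$ there is one solution. This completes the proof of our last result.

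THEOREM 5.1. *Every generic list $\sigma_1>\dots>\sigma_m>0$ is the list of singular values of at least $2^m$ real centrosymmetric Toeplitz matrices of size $(m+1)\times m$. On a nonempty open set of generic lists the number is exactly $2^m$.*

## REFERENCES

[1] P. BÜRGISSER, C. FRANKS, A. GARG, R. OLIVEIRA, M. WALTER, AND A. WIGDERSON, *Towards a theory of non-commutative optimization: Geodesic 1st and 2nd order methods for moment maps and polytopes*, in Proc. 60th IEEE Symposium on Foundations of Computer Science, 2019, pp. 845–861.

[2] M. T. CHU AND K. R. DRIESSEL, *The projected gradient method for least squares matrix approximations with spectral constraints*, SIAM J. Numer. Anal., 27 (1990), pp. 1050–1060.

[3] P. DELSARTE AND Y. GENIN, *Spectral properties of finite Toeplitz matrices*, in Mathematical Theory of Networks and Systems, Lecture Notes in Control and Inform. Sci. 58, Springer, 1984, pp. 194–213.

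[4] F. DIELE AND I. SGURA, *Isospectral flows and the inverse eigenvalue problem for Toeplitz matrices*, J. Comput. Appl. Math., 110 (1999), pp. 25–43.

[5] J. J. DUISTERMAAT, J. A. C. KOLK, AND V. S. VARADARAJAN, *Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups*, Compositio Math., 49 (1983), pp. 309–398.

[6] S. FRIEDLAND, *Inverse eigenvalue problems for symmetric Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1142–1153.

[7] I. M. GELFAND AND A. V. ZELEVINSKY, *Models of representations of classical groups and their hidden symmetries*, Funct. Anal. Appl., 18 (1984), pp. 183–198.

[8] A. HATCHER, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[9] G. HEINIG AND K. ROST, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, Basel, 1984.

[10] G. KEMPF AND L. NESS, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, 1979, pp. 233–243.

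[11] H. J. LANDAU, *The inverse eigenvalue problem for real symmetric Toeplitz matrices*, J. Amer. Math. Soc., 7 (1994), pp. 749–767.

[12] S. ŁOJASIEWICZ, *Sur les trajectoires du gradient d'une fonction analytique*, in Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

[13] J. MILNOR, *Morse Theory*, Princeton University Press, Princeton, NJ, 1963.

[14] R. S. PALAIS, *Lusternik–Schnirelman theory on Banach manifolds*, Topology, 5 (1966), pp. 115–132.

[15] R. A. PROCTOR, *Odd symplectic groups*, Invent. Math., 92 (1988), pp. 307–332.

[16] W. F. TRENCH, *Numerical solution of the inverse eigenvalue problem for real symmetric Toeplitz matrices*, SIAM J. Sci. Comput., 18 (1997), pp. 1722–1736.
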